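# Whitening and the Convergence Rate of Convex Co-Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex co-embedding (Guo 2017) completes a label matrix from side features by nuclear norm regularization, using an accelerated proximal gradient algorithm with rate $O(1/t^2)$. In this paper, we show how far this rate can be improved on a fixed instance. The answer depends on the *defect* $q$ of the centered feature matrix, the number of its nonzero singular values that differ from the most frequent one. If $q=0$, as for whitened features, then for all labels and observation masks the minimizer is unique and the unmodified algorithm converges linearly, at an explicit rate. If $q\ge2$, the objective gap is $O(t^{-2-2/(2^q-1)})$, with a constant depending on the instance and the starting point. For every $q\ge15$, we construct an instance with binary labels, $2q$ features and a suitable regularization weight on which the gap is $\Theta(t^{-2-8/(2^q-4)})$ from an open set of starting points. Its features can have condition number arbitrarily close to one.

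## Introduction

Nuclear norm problems are often solved by the accelerated proximal gradient method FISTA (Beck and Teboulle 2009). Its $O(1/t^2)$ guarantee concerns the objective value and gives no rate for the completed matrix. Stronger guarantees require the objective to grow quickly away from its minimizers, which can fail for the nuclear norm (Zhou and So 2017).

Guo (2017) introduced a co-embedding model in which a linear predictor $W$ and a completed label matrix $Z$ share one label embedding. The resulting convex program penalizes the nuclear norm of $W$ stacked on $Z$. Proposition 3 of that paper gives the rate $O(1/t^2)$ for FISTA, and the experiments preprocess the features by PCA. The loss is never strongly convex, since the labels are only partly observed and the predictor is free.

In this paper, we show that stacking the two matrices ties the growth of the objective to the *multiplicities* of the singular values of the features. Let $q$ count the nonzero singular values of the centered feature matrix that differ from the most frequent one. We prove the following rates for Guo's algorithm.

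| Defect | Scope | Objective gap |
|---|---|---|
| $q=0$ | every instance and start | linear convergence, explicit rate |
| $q=1$ | every instance and start | $O(t^{-8/3})$ |
| $q\ge2$ | every instance and start | $O(t^{-2-2/(2^q-1)})$ |
| $q\ge15$ | a constructed instance, an open set of starts | $\Theta(t^{-2-8/(2^q-4)})$ |

The constants in the last three rows depend on the instance and the start. The best exponent valid for all instances of defect $q$ and all starts is therefore $2+\Theta(2^{-q})$ as $q$ grows. Normalizing the principal components to equal variance guarantees linear convergence, whereas making their variances nearly equal does not. Whitening changes the regularization of $W$, so it is a modeling choice and not merely a preconditioner.

## Related Work

**Error Bounds** Zhou and So (2017) prove a Lipschitz error bound for nuclear norm regularization under a strict complementarity condition, and show that it can fail otherwise. Yu, Li, and Pong (2022) also assume strict complementarity. Agarwal, Negahban, and Wainwright (2012) obtain linear convergence up to statistical precision under random sampling. Our result for whitened features needs no condition on the mask or the solution.

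For semidefinite feasibility, Sturm (2000) proves a Hölder error bound whose order is exponential in the matrix size, with a matching example based on repeated squaring. Tanigawa (2017) studies the related degeneracy of positive semidefinite completion. We use Sturm's theorem and his squaring idea. The new steps are to confine the degeneracy of co-embedding to $q+1$ dimensions, whatever the matrix size, and to realize it in $q$ dimensions.

**Accelerated Methods** Su, Boyd, and Candès (2016) analyze momentum $1-\alpha/t$ through Lyapunov functions. The original FISTA corresponds to $\alpha=3$. Under growth of order $p$, Aujol, Dossal, and Rondepierre (2019) and Apidopoulos et al. (2021) obtain the rate $t^{-2p/(p-2)}$ for differentiable objectives satisfying a flatness condition. At $\alpha=3$, that condition requires the objective to be at least as flat as a fourth power. Aujol et al. (2024) remove flatness and allow composite objectives, but require $\alpha>5+8/(p-2)$.

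We obtain the same rate at $\alpha=3$ for every nuclear norm regularized least-squares problem with growth order $p>6$, together with a matching lower bound along individual trajectories. Our Lyapunov function belongs to the family used in these works. Linear convergence of FISTA under strong convexity is known (Li, Shi, and Yuan 2024), so our contribution for $q=0$ is the growth bound.

## Approach

In this section, we bound the growth of the co-embedding objective in terms of the defect.

**Notation** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{sp}$ for the spectral norm, and $\|\cdot\|_{tr}$ for the nuclear norm. A contraction is a matrix of spectral norm at most one. The symbols $\circ$ and $\otimes$ denote the Hadamard and Kronecker products, and $(W;Z)$ denotes vertical stacking. We put
$$K(M)=(M^\top M)^{1/2},\qquad S(G)=I-G^\top G,\qquad D_G(M)=\|M\|_{tr}-\langle G,M\rangle .$$
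Constants in $O(\cdot)$ may depend on the instance and on the sublevel set under consideration.

### The Co-Embedding Objective

Let $Y$ be an $N\times L$ label matrix with $N\ge2$, let $\Omega$ be a binary mask, and let $H=I-\mathbf 1\mathbf 1^\top/N$. Let $X=HX\in\mathbb R^{N\times d}$ be the rescaled and centered feature matrix. For $\rho,\gamma>0$ and $M=(W;Z)$, problem (13) of Guo (2017) minimizes
$$F(M)=f(M)+\gamma\|M\|_{tr},\qquad f(M)=\|R(M)\|^2+\rho\|\Omega\circ(Z-Y)\|^2, \tag{1}$$
where $R(M)=HZ-XW$.

Let $\sigma$ be a most frequent nonzero singular value of $X$, with $\sigma=0$ if $X=0$. The defect is
$$q=\operatorname{rank}(\Delta X^\top),\qquad \Delta=X^\top X-\sigma^2I .$$

Write $\mathcal S$ for the set of minimizers and $\mathcal E(M)=F(M)-\min F$. We say that $F$ has *growth order* $p$ if $\operatorname{dist}(M,\mathcal S)=O(\mathcal E(M)^{1/p})$ on every sublevel set.

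**Subgradients** A contraction $G$ belongs to $\partial\|M\|_{tr}$ exactly when $M=GK$ for some $K\succeq0$ with $S(G)K=0$. In that case $K=K(M)$. For any contraction $G'$, expanding the squares gives
$$2D_{G'}(M)=\|(G-G')K^{1/2}\|^2+\|S(G')^{1/2}K^{1/2}\|^2. \tag{2}$$

Fix $M_*\in\mathcal S$. Let $G_*=(G_W;G_Z)=-\nabla f(M_*)/\gamma$, $K_*=K(M_*)$ and $S_*=S(G_*)$. With $Q$ the Hessian of $f$ and $\|M\|_Q^2=\langle M,QM\rangle$, we have
$$\mathcal E(M)=\tfrac12\|M-M_*\|_Q^2+\gamma D_{G_*}(M). \tag{3}$$

Suppose $F(M)\le F_0$, and put $\varepsilon=\sqrt{\mathcal E(M)}$, $\omega=\sqrt{2F_0}/\gamma$ and $E=K(M)-K_*$. Since $\|M\|_{sp}\le F_0/\gamma$, equations (2) and (3) give
$$\|M-M_*-G_*E\|\le\omega\varepsilon,\qquad \|S_*E\|\le\omega\varepsilon. \tag{4}$$

**The Effect of Stacking** The next proposition uses the fact that $W$ enters $f$ only through $R$. Define $J=R(G_*)$, $h=G_Z^\top\mathbf 1/\sqrt N$, and $B=I+\frac2\gamma(1+\sigma^2)K_*$.

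**Proposition 1** *If $h^\top v=0$ and $\Delta G_Wv=0$, then*
$$\|v\|\le\|B\|_{sp}\big(\|S_*v\|+(1+\|X\|_{sp})\|Jv\|\big).$$
*Consequently, $\mathcal R=\ker S_*\cap\ker J$ satisfies $\dim(\mathcal R\cap h^\perp)\le q$ and $\dim\mathcal R\le q+1$.*

*Proof:* Optimality in $W$ gives
$$G_W=\tfrac2\gamma X^\top R(M_*)=\tfrac2\gamma X^\top JK_* .$$
We also have $HG_Z=J+XG_W$, and hence $G_Z^\top X=J^\top X+G_W^\top X^\top X$. Therefore
$$\begin{aligned}
I&=S_*+hh^\top+G_W^\top G_W+G_Z^\top HG_Z\\
&=S_*+hh^\top+G_Z^\top J+J^\top XG_W+G_W^\top(I+X^\top X)G_W\\
&=S_*+hh^\top+G_Z^\top J+G_W^\top\Delta G_W+BJ^\top XG_W .
\end{aligned}$$
Multiplying by $v^\top B^{-1}$ on the left and by $v$ on the right yields
$$v^\top B^{-1}v=v^\top B^{-1}(S_*v+G_Z^\top Jv)+(Jv)^\top XG_Wv .$$
The inequality follows because $B\succeq I$ and $G_*$ is a contraction. It shows that $\Delta G_W$, which has rank at most $q$, is injective on $\mathcal R\cap h^\perp$. ■

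### Theoretical Analysis

Let $\mathcal L$ be the space of symmetric matrices $E$ with $S_*E=0$, $JE=0$ and $\Omega\circ(G_ZE)=0$.

**Proposition 2** *For every $M$ in a sublevel set, there is $E\in\mathcal L$ with*
$$M=M_*+G_*E+O(\varepsilon),\qquad K_*+E\succeq-O(\varepsilon)I .$$
*Conversely, if $E\in\mathcal L$ and $K_*+E\succeq0$, then $M_*+G_*E\in\mathcal S$.*

*Proof:* By (3) and (4), $K(M)-K_*$ satisfies the linear equations defining $\mathcal L$ up to $O(\varepsilon)$. Take $E$ to be its projection onto $\mathcal L$. For the converse, both terms of (3) vanish at $G_*(K_*+E)$. ■

**Theorem 1** *For all labels and masks, $F$ has growth order $2^{q+1}$. If $q=0$, the minimizer is unique, and every $M$ with $F(M)\le F_0$ satisfies*
$$\mathcal E(M)\ge\mu\|M-M_*\|^2,\qquad \mu=\frac1{64L(1+\sigma)^2\nu^6},\qquad \nu=1+(1+\sigma)\frac{\sqrt{2F_0}}\gamma .$$

*Proof:* We use the following result (Sturm 2000, Theorems 3.3 and 3.6). Suppose an affine space of symmetric $n\times n$ matrices meets the positive semidefinite cone. Then, on bounded sets, each of its members that is $\succeq-\varepsilon I$ lies within $O(\varepsilon^{2^{1-n}})$ of the intersection.

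Partition $K_*$ according to $\mathcal R\oplus\mathcal R^\perp$, and let $\hat K=K_{11}-K_{12}K_{22}^\dagger K_{21}$. Every $E\in\mathcal L$ is supported on the first block, so $K_*+E\succeq0$ is equivalent to $\hat K+E\succeq0$.

For the matrix $E$ of Proposition 2, testing on vectors $(v;-K_{22}^\dagger K_{21}v)$ gives $\hat K+E\succeq-O(\varepsilon)I$. Apply Sturm's result to $\hat K+\mathcal L$, where $n\le q+1$. With the converse in Proposition 2, it gives $\operatorname{dist}(M,\mathcal S)=O(\varepsilon^{2^{-q}})$.

Now let $q=0$, so that $\Delta G_W=0$ and $\|X\|_{sp}=\sigma$. Put $E=K(M)-K_*$ and $\mathcal T=(S_*;J)$. The map $R$ has norm at most $1+\sigma$. Thus (3) and (4) give $\|JE\|\le\nu\varepsilon$ and $\|\mathcal TE\|\le\sqrt2\nu\varepsilon$.

Since $\|B\|_{sp}\le\nu^2$, Proposition 1 gives $\|v\|\le\sqrt2(1+\sigma)\nu^2\|\mathcal Tv\|$ on $h^\perp$. Let $v_0$ be a unit eigenvector for the least eigenvalue of $\mathcal T^\top\mathcal T$. By the Courant–Fischer theorem, the same inequality holds on $v_0^\perp$. Hence, for $\Pi=I-v_0v_0^\top$,
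$$\|\Pi E\|\le b:=2(1+\sigma)\nu^3\varepsilon .$$
Because $E$ is symmetric,
$$\|E\|\le\sqrt2\,b+|v_0^\top Ev_0|\le(\sqrt2+\sqrt L)b+|\operatorname{tr}E| .$$

Finally, $\gamma\operatorname{tr}E=\varepsilon^2-f(M)+f(M_*)$, and (3) implies $|\sqrt{f(M)}-\sqrt{f(M_*)}|\le\varepsilon$. So $|\operatorname{tr}E|\le3\omega\varepsilon/\sqrt2$. Using (4) and $\omega\varepsilon\le b/2$, we obtain $\|M-M_*\|\le4\sqrt L\,b$, which is the claim. ■

## Optimization Algorithm

We analyze Guo's algorithm without modification. Its step parameter is $\eta=2(1+\|X\|_{sp}^2)+2\rho$, which satisfies $Q\preceq\eta I$.

> **Algorithm 1** (Beck and Teboulle 2009; Guo 2017)
>
> Set $\beta_1=1$ and $\beta_{t+1}=(1+\sqrt{1+4\beta_t^2})/2$. Set $\theta_0=0$ and $\theta_t=(\beta_t-1)/\beta_{t+1}$.
>
> Choose $M_{-1}=M_0$. For $t=0,1,\dots$, compute
> $$\bar M_t=M_t+\theta_t(M_t-M_{t-1}),\qquad M_{t+1}=\operatorname{prox}_{(\gamma/\eta)\|\cdot\|_{tr}}\big(\bar M_t-\nabla f(\bar M_t)/\eta\big).$$

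This section applies to any least-squares function $f$ with $Q\preceq\eta I$. In all arguments about the iterates, we divide $F$ by $\eta$ and so assume $\eta=1$.

**Energy** A proximal gradient step on a quadratic is a proximal step in the seminorm $|M|^2=\langle M,(I-Q)M\rangle$ (Daubechies, Defrise, and De Mol 2004). Put
$$v_t=M_t-M_{t-1},\quad g_t=\theta_tv_t-v_{t+1},\quad k_t=\tfrac12|v_t|^2,\quad \mathcal E_t=\mathcal E(M_t),\quad V_t=\mathcal E_t+k_t .$$
Optimality of the step gives $s_{t+1}:=(I-Q)g_t\in\partial F(M_{t+1})$, with $\|s_{t+1}\|\le|g_t|$. Expanding
$$\mathcal E_t\ge\mathcal E_{t+1}-\langle s_{t+1},v_{t+1}\rangle+\tfrac12\|v_{t+1}\|_Q^2$$
gives a refinement of the energy inequality of Chambolle and Dossal (2015):
$$V_{t+1}\le V_t-(1-\theta_t^2)k_t-\tfrac12|g_t|^2-\tfrac12\|v_{t+1}\|_Q^2. \tag{5}$$
This holds for any $\theta_t\in[0,1]$. In particular, $V_t$ is nonincreasing and
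$$\mathcal E_{t+1}+\tfrac12\|v_{t+1}\|^2+\tfrac12\|s_{t+1}\|^2\le V_t. \tag{6}$$

Convexity gives $\langle s,M-P\rangle\ge\mathcal E(M)-\mathcal E(P)$ for $s\in\partial F(M)$. We show that, at points with a small subgradient, the coefficient of $\mathcal E(M)$ can almost be doubled.

**Proposition 3** *Fix $\zeta\in(0,1)$. If $s\in\partial F(M)$ and $\mathcal E(M)$, $\|s\|$ and $\|M-P\|$ are sufficiently small, then*
$$\langle s,M-P\rangle\ge(2-\zeta)\mathcal E(M)-\tfrac3\zeta\mathcal E(P)-\tfrac12\|s\|^2 .$$

*Proof:* Below, $o(\cdot)$ is uniform as the three quantities tend to zero. Write $s=\nabla f(M)+\gamma G$, $S=S(G)$ and $\Theta=G-G_*$. Then $\gamma\|\Theta\|\le\|s\|+\sqrt{2\mathcal E(M)}$.

Let $\Pi_*$ project onto the range of $S_*$. Let $\Pi$ be the spectral projection of $S$ for eigenvalues above half the least positive eigenvalue of $S_*$, with $\Pi=0$ if $S_*=0$. The spectral gap gives $\Xi:=\Pi-\Pi_*=O(\|\Theta\|)$. Moreover,
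$$\Pi K(M)=0,\qquad \Pi S\Pi\preceq S,\qquad \Pi_*S\Pi_*\preceq(1+o(1))S_* .$$

Choose $G_P\in\partial\|P\|_{tr}$, put $C=(\gamma K(P))^{1/2}$, and consider the triples
$$\begin{aligned}
u_1&=\big(Q^{1/2}(M-P),\ (G-G_P)C,\ S^{1/2}\Pi C\big),\\
u_2&=\big(Q^{1/2}(P-M_*),\ (G_P-G_*)C,\ -S^{1/2}\Pi_*C\big).
\end{aligned}$$
Let
$$\mathcal D=F(P)-F(M)-\langle s,P-M\rangle=\tfrac12\|P-M\|_Q^2+\gamma D_G(P).$$
By (2) and (3), $\|u_1\|^2\le2\mathcal D$ and $\|u_2\|^2\le(2+o(1))\mathcal E(P)$.

The sum of the triples is $(Q^{1/2}(M-M_*),\Theta C,S^{1/2}\Xi C)$. Replacing $C$ by $(\gamma K(M))^{1/2}$ and $S$ by $S_*$ changes it by $o(\|\Theta\|)$. Since $\Xi K(M)^{1/2}=-\Pi_*K(M)^{1/2}$, the resulting triple has squared norm exactly $2\mathcal E(M)$. The triangle inequality gives
$$(1-o(1))\sqrt{\mathcal E(M)}\le\sqrt{\mathcal D}+(1+o(1))\sqrt{\mathcal E(P)}+o(\|s\|).$$
Using $(1-\zeta/2)(x+y)^2\le x^2+(2/\zeta-1)y^2$, we get
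$$\mathcal D\ge(1-\zeta)\mathcal E(M)-(3/\zeta-1)\mathcal E(P)-\tfrac12\|s\|^2 .$$
Adding $\mathcal E(M)-\mathcal E(P)$ to both sides finishes the proof. ■

**A Lyapunov Function** Let $\mathcal P$ be either $\mathcal S$ or a single point, and let $\mathcal E(\mathcal P)$ be the value of $\mathcal E$ on it. Define
$$\psi_t=\min_{P\in\mathcal P}\tfrac12|M_t-P|^2,\qquad \psi_t'=\psi_t-\psi_{t-1},\qquad w_t=\beta_t^2V_t,$$
$$\Psi_t=4w_t+3(\beta_t-1)\psi_t'+3\psi_t .$$
The triangle inequality gives $|\psi'_t|\le2\sqrt{k_t\psi_t}+k_t$. Hence
$$|\Psi_t-4w_t-3\psi_t|\le6\sqrt{w_t\psi_t}+3w_t/\beta_t. \tag{7}$$
Since $6\sqrt{w\psi}\le3.6w+2.5\psi$, for $\beta_t\ge20$ we have
$$\tfrac14(w_t+\psi_t)\le\Psi_t\le8(w_t+\psi_t). \tag{8}$$

**Proposition 4** *For every $\zeta\in(0,1/3]$ there are $t_0$ and $\tau>0$, independent of $M_0$ and $\mathcal P$, such that $t\ge t_0$ and $V_t+\psi_t+\mathcal E(\mathcal P)\le\tau$ imply*
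$$\Psi_{t+1}\le\Psi_t-(2-3\zeta)\frac{w_{t+1}}{\beta_{t+1}}+\frac9\zeta\beta_{t+1}\mathcal E(\mathcal P).$$

*Proof:* Let $P$ attain $\psi_t$. By (3), $\|M_t-P\|^2\le2\psi_t+4\mathcal E_t+4\mathcal E(P)$. Together with (6), this shows that Proposition 3 applies to $(M_{t+1},s_{t+1},P)$ when $\tau$ is small. We have
$$2\langle s_{t+1},M_{t+1}-P\rangle=|\bar M_t-P|^2-|M_{t+1}-P|^2-|g_t|^2,$$
$$|\bar M_t-P|^2=(1+\theta_t)|M_t-P|^2-\theta_t|M_{t-1}-P|^2+\theta_t(1+\theta_t)|v_t|^2 .$$
Since $2\psi_{t\pm1}\le|M_{t\pm1}-P|^2$, Proposition 3 yields
$$\psi'_{t+1}-\theta_t\psi'_t\le2k_t-(2-\zeta)\mathcal E_{t+1}+\tfrac3\zeta\mathcal E(P).$$

The relation $\beta_{t+1}^2-\beta_t^2=\beta_{t+1}$ gives
$$\Psi_{t+1}-\Psi_t=4\beta_{t+1}V_{t+1}+4\beta_t^2(V_{t+1}-V_t)+3\beta_{t+1}(\psi'_{t+1}-\theta_t\psi'_t).$$
Now $\beta_t\sim t/2$ and $1-\theta_t\sim3/t$. By (5),
$$\frac{\Psi_{t+1}-\Psi_t}{\beta_{t+1}}\le4V_{t+1}-(6-o(1))k_t-\beta_t|g_t|^2-(6-3\zeta)\mathcal E_{t+1}+\tfrac9\zeta\mathcal E(P).$$
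Finally, $k_{t+1}\le(1+\zeta/4)k_t+\frac12(1+4/\zeta)|g_t|^2$. So the second and third terms on the right sum to at most $-(6-3\zeta)k_{t+1}$ for large $t$. ■

**Theorem 2** *Algorithm 1 satisfies the following bounds from every starting point.*

*(a) For problem (1) with $q=0$, and with $\mu$ from Theorem 1 at $F_0=F(M_0)$,*
$$\mu\|M_t-M_*\|^2\le\mathcal E(M_t)\le\Big(1+\frac{\mu^2}{4\eta^2}\Big)^{-\lfloor t/2\rfloor}\mathcal E(M_0).$$

*(b) For any nuclear norm regularized least-squares problem with growth order $p>6$,*
$$\mathcal E(M_t)=O(t^{-2p/(p-2)}).$$
*For problem (1), one may take $p=\max(8,2^{q+1})$.*

*Proof:* (a) By (5), all iterates satisfy $F(M_t)\le F_0$. After normalization, $\mu\le1$. For $t\ge1$, convexity and Theorem 1 give $\|s_t\|^2\ge\mu\mathcal E_t$. Theorem 1 also gives $k_{t+1}\le(\mathcal E_t+\mathcal E_{t+1})/\mu$. Using (5) twice,
$$V_{t+1}\le\frac2\mu(\mathcal E_t+\mathcal E_{t+1})\le\frac4{\mu^2}(V_{t-1}-V_{t+1}).$$
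Iterate this inequality and undo the normalization.

(b) Beck and Teboulle (2009) show that $\mathcal E_t\to0$. By (5), $\sum_tk_t/t<\infty$, so $\liminf k_t=0$, and monotonicity gives $V_t\to0$. Thus Proposition 4 applies with $\mathcal P=\mathcal S$ for all large $t$.

Put $a=4/(p-2)<1$. Growth gives $\psi_t=O((w_t/t^2)^{2/p})$. Young's inequality and (7) then give $\Psi_t\le(4+\zeta)w_t+Ct^{-a}$ for large $t$. Fix $b\in(a,1)$. If $\zeta$ is small enough, Proposition 4 implies
$$\Psi_t\le\Psi_{t-1}-\frac bt(\Psi_t-Ct^{-a})_+$$
for large $t$. Since $b>a$, induction gives $\Psi_t\le C't^{-a}$ for a large enough $C'$. By (8), $V_t=O(t^{-2-a})$. ■

## Hard Instances

We now show that, for $q\ge15$, the gain over the exponent $2$ in Theorem 2(b) is optimal up to an absolute factor.

**Theorem 3** *Let $q\ge15$ and $p=2^{q-1}$. Let $\rho,\sigma_1,\sigma_2$ be positive rationals with $\sigma_1\ne\sigma_2$. There are binary $Y$ and $\Omega$, a weight $\gamma$, and a centered $X\in\mathbb R^{N\times2q}$ with singular values $\sigma_1,\sigma_2$, each of multiplicity $q$, such that:*

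*(a) The minimizer is unique, and the least growth order of $F$ is $p$.*

*(b) From every start in a nonempty open set, Algorithm 1 satisfies*
$$\mathcal E(M_t)=\Theta(t^{-2p/(p-2)}),\qquad \|M_t-M_*\|=\Theta(t^{-2/(p-2)}).$$

*(c) There is $c>0$ such that, for each large $t$, some start within distance one of $M_*$ gives $\mathcal E(M_t)\ge ct^{-2p/(p-2)}$ for every choice of momenta $\theta_i\in[0,1]$. This includes adaptive restarts.*

### Construction

We build a semidefinite system that squares its errors repeatedly, embed it in a problem with real labels, and then make the labels binary.

**A Chain of Squarings** Let $n=q-2$, and name the standard basis of $\mathbb R^q$ as $c_0,c_1,x_1,\dots,x_n$. Put $c_k=c_{k\bmod2}$ and $x_0=0$. Let $A$ be the matrix whose $m=2q-1$ rows $a_j^\top$ are given by
$$c_0,\quad c_1,\quad c_0+c_1,\qquad c_k+x_k,\quad c_k-x_k+x_{k-1}\quad(1\le k\le n).$$
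It has rank $q$. Define
$$\Sigma_*=c_0c_0^\top+c_1c_1^\top,\qquad \dot\Sigma=c_{n-1}x_n^\top+x_nc_{n-1}^\top,\qquad \operatorname{res}(\Sigma)^2=\sum_j\big(a_j^\top(\Sigma-\Sigma_*)a_j\big)^2 .$$

**Proposition 5** *On bounded sets, every $\Sigma\succeq0$ with $\operatorname{res}(\Sigma)=O(\varepsilon)$ has the form $\Sigma_*+r\dot\Sigma+O(\varepsilon^{4/p})$ with $r=O(\varepsilon^{2/p})$. Conversely, for small $r$ there is $\Sigma\succeq0$ with $\Sigma=\Sigma_*+r\dot\Sigma+O(r^2)$ and $\operatorname{res}(\Sigma)=O(r^{p/2})$.*

*Proof:* Regard $\Sigma$ as the Gram matrix of vectors $\hat c_0,\hat c_1,\xi_1,\dots,\xi_n$, and put $\xi_0=0$. The Gram matrix of $\hat c_0,\hat c_1$ is $I+O(\varepsilon)$. Adding the two constraints of index $k$ gives $\|\xi_k\|^2=O(\varepsilon+\|\xi_{k-1}\|)$, so $\|\xi_k\|=O(\varepsilon^{2^{-k}})$. Also, $2\langle\hat c_n,\xi_n\rangle=-\|\xi_n\|^2+O(\varepsilon)$. As $2^{-n}=2/p$, the first claim holds with $r=\langle\hat c_{n-1},\xi_n\rangle$.

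For the converse, take $\hat c_0,\hat c_1$ orthonormal in the plane, and set $\xi_n=r\hat c_{n-1}+(\sqrt{1-r^2}-1)\hat c_n$. For $k=n,\dots,2$, solve
$$\|\hat c_{k-1}+\xi_{k-1}\|^2=1,\qquad \|\hat c_k-\xi_k+\xi_{k-1}\|^2=1$$
for $\xi_{k-1}$. The Jacobian is invertible at $\xi_k=\xi_{k-1}=0$, and the residual at $\xi_{k-1}=0$ is $(0,2\|\xi_k\|^2)$. The implicit function theorem gives a solution with $\|\xi_{k-1}\|=O(\|\xi_k\|^2)$. Only the constraint for $c_1-x_1$ is violated, by $2\|\xi_1\|^2=O(r^{2^n})$. ■

**Two Unequal Features** Let $\Gamma=\operatorname{diag}(\sigma_1,\sigma_2)$ and $X_0=(\Gamma;0)\in\mathbb R^{4\times2}$. Put
$$u=\frac{\mathbf 1}{\sqrt{2+\sigma_1^2+\sigma_2^2}},\qquad C=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
Because $\sigma_1\ne\sigma_2$, the vectors $\Gamma\mathbf 1$ and $(\Gamma+\Gamma^3)\mathbf 1$ are independent. For a small rational $\zeta>0$, define an invertible rational $2\times2$ matrix $T$ by
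$$\mathbf 1^\top(\Gamma+\Gamma^3)T=\zeta(1,0),\qquad \mathbf 1^\top\Gamma T=-\zeta(1,1).$$

The columns of $V=(\Gamma TC;\,T+\Gamma^2TC)$ are then orthogonal to the unit vector $(u;\Gamma u)$. For small $\zeta$, a Cholesky factorization gives $V'$ with $V'^\top V'=I-V^\top V$. With $y=(\Gamma T)^{-1}u$, set
$$G_0=\begin{pmatrix}u&\Gamma TC\\ \Gamma u&T+\Gamma^2TC\\0&V'\end{pmatrix},\qquad K_0=\begin{pmatrix}y^\top C^{-1}y&y^\top\\y&C\end{pmatrix}.$$
Let $G_{0W}$ be the first two rows of $G_0$, let $G_{0Z}$ be the last four, and put $J_0=G_{0Z}-X_0G_{0W}$. Direct multiplication gives
$$G_0^\top G_0=I_3,\qquad J_0e_1=0,\qquad X_0^\top J_0K_0=G_{0W}. \tag{9}$$
The matrix $K_0$ is positive semidefinite and has the null vector $n_0=(1;-C^{-1}y)$.

We also need a counterpart without features. Put
$$\Lambda=G_{0Z}+J_0K_0,\qquad K_1=(K(\Lambda)-I)_+,\qquad G_1=\Lambda(I+K_1)^{-1},$$
where $(\cdot)_+$ acts on eigenvalues. Then $G_1$ is a contraction, $S(G_1)K_1=0$, and $G_1+G_1K_1=\Lambda$.

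**Real Labels** Let $U=A(A^\top A)^{-1/2}$, $\Pi=UU^\top$ and $\Pi^\perp=I_m-\Pi$. Define $X^c=X_0\otimes U$, $\Omega^c=\mathbf 1_{4,3}\otimes I_m$, and
$$\begin{aligned}
G^c&=(G_{0W}\otimes U^\top;\ G_{0Z}\otimes\Pi+G_1\otimes\Pi^\perp),\\
K^c(\Sigma)&=K_0\otimes\Pi+K_1\otimes\Pi^\perp+e_1e_1^\top\otimes A\Sigma A^\top .
\end{aligned}$$
We have $S(G^c)=S(G_1)\otimes\Pi^\perp$. So for every $\Sigma\succeq0$, the matrix $G^c$ is a subgradient of the nuclear norm at
$$M^c(\Sigma)=(W^c(\Sigma);Z^c(\Sigma)):=G^cK^c(\Sigma).$$

By (9), the residual $Z^c-X^cW^c$ equals $R^c=J_0K_0\otimes\Pi+G_1K_1\otimes\Pi^\perp$ for every $\Sigma$, and
$$X^{c\top}R^c=G^c_W,\qquad G^c_Z+R^c=\Lambda\otimes I_m .$$
Set $Y^c=\Omega^c\circ Z^c(\Sigma_*)+\rho^{-1}\Lambda\otimes I_m$. The uncentered loss
$$f^c(M)=\|Z-X^cW\|^2+\rho\|\Omega^c\circ(Z-Y^c)\|^2$$
then has gradient $-2G^c$ at $M^c(\Sigma_*)$. Moreover,
$$\|\Omega^c\circ(Z^c(\Sigma)-Z^c(\Sigma_*))\|=\|\Gamma u\|\operatorname{res}(\Sigma). \tag{10}$$

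**Binary Labels** An algebraic number is *totally real* if all its conjugates are real. These numbers form a field that contains the square roots of positive rationals, so $G_0$, $K_0$ and $\Lambda$ have totally real entries.

A symmetric matrix over this field has totally real eigenvalues, because each conjugate matrix is real and symmetric. Applying this to the symmetric dilation of $\Lambda$ shows that its singular values are totally real. Hence $K_1$ is a polynomial in $\Lambda^\top\Lambda$ over this field. Since $\Pi$ and $A$ are rational, $Y^c$ has totally real entries.

By the primitive element theorem, there are a totally real algebraic integer $\vartheta$, a positive integer $\lambda$, and integer polynomials $\pi_{ij}$ with $\lambda Y^c_{ij}=\pi_{ij}(\vartheta)$. Estes (1992) proved that every totally real algebraic integer is an eigenvalue of a symmetric integer matrix. Let $A_\vartheta$ be such a matrix for $\vartheta$, with unit eigenvector $\chi_1$.

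Let $\chi_2$ be the normalized alternating vector $(1,-1,\dots)$ of a large even length. Replace each entry $k$ of $\pi_{ij}(A_\vartheta)$ by a binary circulant whose first row has $|k|$ ones, at even offsets if $k\ge0$ and at odd offsets otherwise. With $\chi=\chi_1\otimes\chi_2$, this produces binary matrices $Y_{[ij]}$ such that
$$Y_{[ij]}\chi=Y_{[ij]}^\top\chi=\lambda Y^c_{ij}\chi,\qquad \mathbf 1^\top\chi=0 .$$
Our instance is
$$Y=(Y_{[ij]}),\qquad \Omega=\Omega^c\otimes\mathbf 1\mathbf 1^\top,\qquad X=X^c\otimes\chi,\qquad \gamma=2\lambda .$$
The matrix $X$ is centered and $X^\top X=\Gamma^2\otimes I_q$, as required.

The labels can also be made low rank. Replacing every $Y_{[ij]}$ by $Y_{[ij]}\otimes\mathbf 1_{k,k}$, $\chi$ by $\chi\otimes\mathbf 1/\sqrt k$, and $\lambda$ by $k\lambda$ enlarges $N$ and $L$ without changing the rank of $Y$.

### Growth of the Objective

*Proof of Theorem 3(a):* Put $\iota(W;Z)=(W\otimes\chi^\top;Z\otimes\chi\chi^\top)$. Let $\mathcal V$ consist of the matrices $(0;Z')$ with $(I\otimes\chi^\top)Z'=0$ and $Z'(I\otimes\chi)=0$. Then $Y=\lambda Y^c\otimes\chi\chi^\top+Y'$ with $(0;Y')\in\mathcal V$. Centering and masking both preserve $\mathcal V$. For $M'=(0;Z')\in\mathcal V$, we therefore have
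$$\nabla f(\lambda\iota M+M')=\lambda\iota\nabla f^c(M)+\nabla f'(M'),$$
where $f'(M')=\|HZ'\|^2+\rho\|\Omega\circ(Z'-Y')\|^2$.

Let $M'$ minimize $f'+\gamma\|\cdot\|_{tr}$ over $\mathcal V$. The projection onto $\mathcal V$ preserves contractions, so $G'=-\nabla f'(M')/\gamma\in\mathcal V$ is a subgradient of the nuclear norm at $M'$. Define
$$M[\Sigma]=\lambda\iota M^c(\Sigma)+M' .$$
The two summands have orthogonal row spaces and orthogonal column spaces. Hence $G_*=\iota G^c+G'$ is a subgradient at $M[\Sigma]$ for every $\Sigma\succeq0$, and $M_*=M[\Sigma_*]$ is a minimizer. By (3) and (10),
$$\mathcal E(M[\Sigma])=\lambda^2\rho\|\Gamma u\|^2\operatorname{res}(\Sigma)^2\qquad(\Sigma\succeq0). \tag{11}$$

We next show that this family accounts for all near-minimizers. Let $\bar A=e_1\otimes A\otimes\chi$. By (9) and $\mathbf 1^\top\chi=0$, its $q$-dimensional range lies in $\mathcal R\cap h^\perp$. By Proposition 1, the two spaces are equal.

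Let $E\in\mathcal L$. The equation $JE=0$ says that $G_ZE=XG_WE+\mathbf 1h^\top E/\sqrt N$. Each column is observed on an entire block of rows. On that block it vanishes in $G_ZE$, while every column of $X$ sums to zero. Thus $h^\top E=0$.

It follows that $E=\lambda\bar A(\Sigma-\Sigma_*)\bar A^\top$ for a symmetric $\Sigma$. Then $M_*+G_*E=M[\Sigma]$, and $\operatorname{res}(\Sigma)=0$ by (10). If $K_*+E\succeq-O(\varepsilon)I$, testing on the vectors $n_0\otimes Av\otimes\chi$ gives $\Sigma\succeq-O(\varepsilon)I$.

Add $O(\varepsilon)I$ to $\Sigma$. By Proposition 2, every $M$ in a sublevel set is then within $O(\varepsilon)$ of some $M[\Sigma]$ with $\Sigma\succeq0$ bounded and $\operatorname{res}(\Sigma)=O(\varepsilon)$.

Let $\hat M$ be the normalization of $G_*\bar A\dot\Sigma\bar A^\top\neq0$, and put $\ell(M)=\langle\hat M,M-M_*\rangle$. Proposition 5 gives
$$|\ell(M)|=O(\mathcal E(M)^{1/p}),\qquad \|M-M_*-\ell(M)\hat M\|=O(\mathcal E(M)^{2/p}). \tag{12}$$
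This proves uniqueness and growth order $p$.

Finally, let $\Phi(r)=\min\{\mathcal E(M):\ell(M)=r\}$. This function is convex and nondecreasing for $r\ge0$. By (11), (12) and the converse in Proposition 5, $\Phi(r)=\Theta(r^p)$ as $r\downarrow0$. So no smaller growth order is possible. ■

### Slow Trajectories

The function $\Phi$ is semialgebraic, so $\Phi(r)/r^p$ has a positive finite limit as $r\downarrow0$. By (12), the points attaining $\Phi(r)$ have the form $M_*+r\hat M+O(r^2)$. Substituting them in (3) gives $Q\hat M=0$. Therefore
$$|\ell(M)-\ell(P)|\le|M-P| .$$
Write $\ell_t=\ell(M_t)$. For any momenta in $[0,1]$, inequality (5) now gives
$$|\ell_t-\ell_0|\le t\sqrt{2\mathcal E_0}. \tag{13}$$

*Proof of Theorem 3(c):* Start at a point attaining $\Phi(r)$, where $r=c't^{-2/(p-2)}$ and $c'$ is small. By (13), $\ell_t\ge r/2$, so $\mathcal E_t\ge\Phi(r/2)$. ■

Part (b) requires more, since momentum might eventually carry a given trajectory onto the minimizer. We exclude this by induction over time scales.

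*Proof of Theorem 3(b):* The upper bounds follow from part (a) and Theorem 2(b). For the lower bounds, take any start with
$$0<\ell_0<r_0,\qquad \mathcal E_0<2\Phi(\ell_0),$$
where $r_0$ is sufficiently small. These conditions define a nonempty open set. By (5) and (12), all iterates remain within $O(r_0)$ of $M_*$. Proposition 4 with $\zeta=1/3$ thus applies, for all $t\ge t_0$, to any reference point within $O(r_0)$ of $M_*$. Enlarge $t_0$ so that $\beta_{t_0}\ge20$.

Put $\delta=1/40$ and $\kappa=2e^{172}$. Call a time $j\ge t_0$ *good* if
$$\ell_j>0,\qquad w_j\le\delta^2\ell_j^2,\qquad V_j\le\ell_j^{p-1}.$$
The time $t_0$ is good, by (13) and $V_{t_0}=O(\ell_0^p)$.

Let $j$ be good and put $r=\ell_j=O(r_0)$. Choose $P$ attaining $\Phi((1-\delta)r)$, and take $\mathcal P=\{P\}$. By (12), $\|M_j-P\|\le\delta r+O(r^{2-2/p})$. Hence $\psi_j\le\delta^2r^2$, and (8) gives $\Psi_j\le16\delta^2r^2$.

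Set $b=\delta r/\sqrt{\mathcal E(P)}$. Since $\beta_j^2\Phi(r)\le w_j\le\delta^2r^2$ and $p\ge2^{14}$,
$$\frac{b^2}{\beta_j^2}\ge\frac{\Phi(r)}{\Phi((1-\delta)r)}\ge\tfrac12e^{\delta p}>\kappa^2. \tag{14}$$
For every $t\ge j$ with $\beta_t\le b$, summing Proposition 4 gives
$$\Psi_t+\sum_{j<i\le t}\frac{w_i}{\beta_i}\le\Psi_j+27\beta_t^2\mathcal E(P)\le43\delta^2r^2. \tag{15}$$
By (8), $|M_t-P|\le\sqrt{344}\,\delta r<19\delta r$. Therefore
$$\ell_t\ge r/2\qquad(t\ge j,\ \beta_t\le b). \tag{16}$$

Consider the indices $i$ with $b/\kappa\le\beta_i\le b$. They all exceed $j$, by (14). Since $\beta_{i+1}\le\beta_i+1\le2\beta_i$, over these indices
$$\sum_i\frac1{\beta_i}\ge\sum_i\log\frac{\beta_{i+1}}{\beta_i}\ge\log\frac\kappa2=172 .$$
By (15) and (16), one of them, say $j'$, satisfies $w_{j'}\le\delta^2r^2/4\le\delta^2\ell_{j'}^2$. It also satisfies
$$V_{j'}\le\kappa^2\mathcal E(P)=O(r^p),$$
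which is at most $\ell_{j'}^{p-1}$ for small $r_0$. So $j'$ is good.

Moreover, $j'\ge\beta_{j'}\ge b/\kappa$ and $b=\Theta(r^{1-p/2})$. With (16), this gives $\ell_{j'}\ge c\,(j')^{-2/(p-2)}$, where $c>0$ does not depend on $j$.

We obtain an infinite increasing sequence of good times, all but the first of which satisfy this lower bound. Applying (16) between consecutive ones gives $\ell_t\ge\frac c2t^{-2/(p-2)}$ for all large $t$. Both lower bounds follow, since $\|M_t-M_*\|\ge\ell_t$ and $\mathcal E_t\ge\Phi(\ell_t)$. ■

## Conclusion

In this paper, we determined the worst-case convergence exponent of Guo's algorithm on instances of defect $q$ to be $2+\Theta(2^{-q})$ as $q$ grows. Exactly whitened features give a unique solution and linear convergence for all labels and masks. Features with two nearly equal singular values can already exclude every fixed improvement of the exponent $2$.

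Two questions remain. For $q\ge15$ we located the worst growth order between $2^{q-1}$ and $2^{q+1}$, but did not determine it exactly. Our slow trajectories start in an open set near the minimizer, and we have not shown that the start $M_0=0$ can be slow.
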